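# An exact threshold for the Broyden parameter in a nonmonotone line search method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nonmonotone line search of Shi and Shen takes its trial step from a quasi-Newton matrix that need not have produced the search direction. Its theory assumes bounds on the curvature of this matrix. We determine which fixed parameters $\phi\in[0,1]$ of the Broyden class can be used without that assumption. Consider $\mu$-strongly convex functions of at least two variables with $L$-Lipschitz gradient, and directions within an angle $\theta<\pi/2$ of the negative gradient. With $\sin\psi=(L-\mu)/(L+\mu)$, the property $\liminf\|g_k\|=0$ is guaranteed if and only if
$$\phi\le \cos^2\psi\,/\cos^2\big(\max\{\psi-2\theta,0\}\big).$$
For $2\theta>\psi$ the threshold is the Kantorovich constant $4\mu L/(L+\mu)^2$. In that case convergence is R-linear below the threshold and can be polynomially slow at it. For convex functions that are bounded below and have Lipschitz gradient, convergence is guaranteed exactly when the update is BFGS or $\theta=0$.

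*MSC:* 90C53; 90C30; 65K05

*Keywords:* Unconstrained optimization; Nonmonotone line search; Broyden class; Global convergence

## 1. Introduction

Let $f:R^n\to R$ be differentiable with gradient $g$, and write $f_k=f(x_k)$, $g_k=g(x_k)$. A line search method for minimizing $f$ sets $x_{k+1}=x_k+\alpha_kd_k$. We require of the directions only that
$$\angle(d_k,-g_k)\le\theta,\qquad 0\le\theta<\pi/2. \tag{1}$$

Shi and Shen [13] modified the nonmonotone rule of Grippo, Lampariello and Lucidi [6] by starting the backtracking from
$$s_k=-\delta\,\frac{g_k^Td_k}{d_k^TB_kd_k},$$
where $B_k$ is updated by the BFGS, DFP or another quasi-Newton formula. They proved convergence under the assumption that
$$d_k^TB_kd_k/\|d_k\|^2\ \text{ is bounded above and away from zero.} \tag{2}$$

In their method the matrix is updated along directions that it does not choose. Assumption (2) concerns the output of the algorithm, and it hides any difference between the update formulae. We ask what happens without it. How far from BFGS may the update be, for a given condition number and a given angle $\theta$?

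The classical results concern $d_k=-B_k^{-1}g_k$ with Wolfe steps. Powell [10] proved convergence of BFGS ($\phi=0$) on convex functions. Byrd, Nocedal and Yuan [3] extended this to every Broyden parameter $\phi\in[0,1)$, whatever the condition number. Liu, Wang, Wen, Zhang and Yuan [8] recently showed that DFP ($\phi=1$) can fail on uniformly convex functions.

Less is known for arbitrary directions. Byrd and Nocedal [2] showed that most BFGS updates are well behaved for arbitrary secant pairs of a uniformly convex function. For a fixed quadratic, every $\phi\in[0,1]$ preserves eigenvalue bounds [5,12]. Kanamori and Ohara [7] singled out BFGS by the sensitivity of one update to perturbations. Powell [11] showed that trust region methods tolerate linear growth of $\|B_k\|$. None of these results locates a boundary inside the Broyden class.

Here we find that boundary. For $\mu$-strongly convex functions with $L$-Lipschitz gradient, put $\kappa=L/\mu$ and define $\psi\in(0,\pi/2)$ by $\cos\psi=2\sqrt\kappa/(\kappa+1)$. Let
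$$\phi^*=\begin{cases}\cos^2\psi/\cos^2(\psi-2\theta), & 2\theta\le\psi,\\[2pt] \cos^2\psi=4\kappa/(\kappa+1)^2, & 2\theta\ge\psi.\end{cases} \tag{3}$$

In every dimension $n\ge2$, $\liminf\|g_k\|=0$ holds for all such functions and all directions satisfying (1) if and only if $\phi\le\phi^*$. The threshold does not depend on the line search parameters. For example, with $\kappa=100$ it is $1$ for $\theta=0$, about $0.29$ for $\theta=5^\circ$, and about $0.04$ for $\theta\ge40^\circ$.

Section 2 states the algorithm. Section 3 proves convergence up to and including the threshold, and Section 4 gives rates. Section 5 shows that the threshold is exact, and Section 6 lists some remaining questions.

## 2. The line search with Broyden updates

We assume throughout that

(H1): $f$ is bounded below and $g$ is $L$-Lipschitz on $R^n$.

(H2): $f-\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu<L$.

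The class of these functions is denoted by $\mathcal F(\mu,L)$. For $p=x'-x$ and $y=g(x')-g(x)$ we have [9, Section 2.1]
$$\|y\|^2\le L\,y^Tp,\qquad (\mu+L)\,y^Tp\ge\mu L\|p\|^2+\|y\|^2. \tag{4}$$
If $\mu>0$, the second inequality gives $\angle(p,y)\le\psi$.

The method does not depend on the length of $d_k$, so we use
$$u_k=d_k/\|d_k\|,\qquad \gamma_k=-g_k^Tu_k\ge\|g_k\|\cos\theta,\qquad q_k=u_k^TB_ku_k.$$

**Algorithm (A$_\phi$).**

*Step 0.* Choose $\beta\in(0,1)$, $\sigma\in(0,\frac12)$, $\delta\in[\frac12,2)$, an integer $M\ge0$, a point $x_0$ and a symmetric $B_0\succ0$. Set $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise choose $d_k$ satisfying (1) and an integer $m(k)$ with $0\le m(k)\le\min\{k,M\}$.

*Step 2.* Let $t_k$ be the largest $t\in\{\beta^i\delta\gamma_k/q_k: i=0,1,\dots\}$ such that
$$f(x_k+tu_k)\le\max_{0\le j\le m(k)}f_{k-j}-\sigma t\big(\gamma_k-\tfrac12tq_k\big). \tag{5}$$
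Set $p_k=t_ku_k$, $x_{k+1}=x_k+p_k$ and $y_k=g_{k+1}-g_k$.

*Step 3.* If $y_k=0$, set $B_{k+1}=B_k$. Otherwise choose $\phi_k\in[0,1]$ and set
$$B_{k+1}=B_k-w_kw_k^T+\phi_k\hat w_k\hat w_k^T+\frac{y_ky_k^T}{y_k^Tp_k},\qquad w_k=\frac{B_ku_k}{\sqrt{q_k}},\quad \hat w_k=w_k-\frac{\sqrt{q_k}\,y_k}{y_k^Tu_k}. \tag{6}$$

*Step 4.* Increase $k$ by one and return to Step 1.

**Remark 2.1.** This is Algorithm (A) of [13], with $t=\alpha\|d_k\|$ and the restricted Broyden update. By (4) all $B_k$ are positive definite, so the diagonal shift of [13] is not needed. The update (6) satisfies $B_{k+1}p_k=y_k$ and is nondecreasing in $\phi_k$ in the semidefinite order.

We consider only infinite runs. Put
$$R_k=\max_{0\le j\le\min\{k,M\}}f_{k-j},\qquad \nu_k=\min\{1,L/q_k\},\qquad \sigma'=\sigma(1-\delta/2).$$

**Lemma 2.1.** *For every $k$,*
$$\min\{\delta,\beta\}\frac{\nu_k\gamma_k}{L}\le t_k\le\frac{2\|g_k\|}{q_k},\qquad f_{k+1}\le R_k-\sigma't_k\gamma_k. \tag{7}$$
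*In particular $R_k$ is nonincreasing. If $q_k\ge\delta L$, the first trial step is accepted.*

**Proof.** For $t\le\gamma_k/L$, (H1) gives $f(x_k+tu_k)\le f_k-t\gamma_k/2$, so (5) holds. This proves the last assertion and the bound $t_k\ge\min\{\delta\gamma_k/q_k,\ \beta\gamma_k/L\}$. The remaining inequalities follow from $t_k\le\delta\gamma_k/q_k$ and (5). □

## 3. Global convergence

We first describe a run that fails. The backward induction in the proof is a quantitative form of the one in [6].

**Lemma 3.1.** *If $\liminf\|g_k\|>0$, then $\sum t_k<\infty$ and $\sum1/q_k<\infty$. In particular $x_k$ converges.*

**Proof.** By (7) there is $\eta>0$ such that
$$D_j:=R_{j-1}-f_j\ge\eta t_{j-1},\qquad j\ge1.$$
Since $D_j\le f_0-\inf f$, the $t_j$ are bounded. Hence $f_{j+1}-f_j\le Lt_j^2/2\le KD_{j+1}$ for some constant $K$, and
$$D_j=(R_{j-1}-R_j)+D_{j+1}+(f_{j+1}-f_j)\le(R_{j-1}-R_j)+(1+K)D_{j+1}.$$

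Choose $l\in[j,j+M]$ with $f_l=R_{j+M}$, so that $D_l=R_{l-1}-R_{j+M}$. Applying the last inequality at $j,\dots,l-1$ gives
$$D_j\le(1+K)^M(R_{j-1}-R_{j+M}).$$
The right side is summable, so $\sum t_k<\infty$. By (7), $\sum\nu_k<\infty$, and therefore $\sum1/q_k<\infty$. □

The trace has been used to study the Broyden class since [3,10]. The form below keeps track of two angles. Let $\psi_k=\angle(p_k,y_k)$ and $\chi_k=\frac\pi2-\angle(w_k,u_k)\in(0,\frac\pi2]$.

**Lemma 3.2.** *If $y_k\ne0$, then $q_k\le\|w_k\|^2\le\operatorname{tr}B_k$ and*
$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+L-\|w_k\|^2\Big[1-\phi_k\big(\cos\chi_k+\tan\psi_k\sin\chi_k\big)^2\Big]. \tag{8}$$
*In particular,*
$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+L-\|w_k\|^2\big[1-\phi_k/\cos^2\psi_k\big]. \tag{9}$$

**Proof.** We have $w_k^Tu_k=\sqrt{q_k}=\|w_k\|\sin\chi_k$ and $w_kw_k^T\preceq B_k$. These give the first assertion.

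Write $y_k/(y_k^Tu_k)=u_k+a$, where $a\perp u_k$ and $\|a\|=\tan\psi_k$. Then $\hat w_k=(w_k-\sqrt{q_k}u_k)-\sqrt{q_k}\,a$, so
$$\|\hat w_k\|\le\|w_k\|(\cos\chi_k+\tan\psi_k\sin\chi_k)\le\|w_k\|/\cos\psi_k.$$
Take the trace in (6) and use (4). □

**Corollary 3.1.** *Let $\mu\ge0$, and suppose that $\phi_k\le\cos^2\psi_k$ whenever $y_k\ne0$. Then $\liminf\|g_k\|=0$.*

**Proof.** By (9), $q_k\le\operatorname{tr}B_0+kL$. Thus $\sum1/q_k=\infty$, and Lemma 3.1 applies. □

This safeguard is computable without knowing $\mu$ or $L$, and BFGS always satisfies it. To reach $\phi^*$ we must also use (1). The idea is that $w_k$ is almost orthogonal to the previous direction when $q_k$ is large, which restricts $\chi_k$.

**Lemma 3.3.** *Let $\mu>0$ and $\phi_k\le\phi^*$ for all $k$. Put $S_k=\sum_{j<k}\nu_j$ and $C_1=\kappa\operatorname{tr}B_0+L$. Then*
$$e^{16\kappa S_k}\ge1+16\kappa Lk/C_1. \tag{10}$$

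**Proof.** We first show that, for $k\ge1$,
$$\chi_k\le2\theta+2\pi(\nu_k+\nu_{k-1}). \tag{11}$$
This is trivial if $\nu_k=1$ or $\nu_{k-1}=1$, so suppose both are smaller.

The secant equation gives $\|B_ku_{k-1}\|\le L$. Hence
$$\frac{|w_k^Tu_{k-1}|}{\|w_k\|}\le\frac{L}{\sqrt{q_k}\,\|w_k\|}\le\nu_k,$$
and so $\angle(w_k,u_{k-1})\ge\frac\pi2-\frac\pi2\nu_k$. The triangle inequality for angles and (1) now give
$$\chi_k\le\angle(u_k,u_{k-1})+\tfrac\pi2\nu_k\le2\theta+\angle(g_k,g_{k-1})+\tfrac\pi2\nu_k.$$
By (7),
$$\angle(g_k,g_{k-1})\le\pi\|y_{k-1}\|/\|g_{k-1}\|\le2\pi\nu_{k-1}.$$
This proves (11).

Next, let $h(\chi)=\cos^2(\max\{\psi-\chi,0\})/\cos^2\psi$ for $\chi\ge0$. This function is nondecreasing and Lipschitz with constant $1/\cos^2\psi\le\kappa$, and $\phi^*h(2\theta)=1$. Since $\psi_k\le\psi$, the square in (8) is at most $\cos^2(\psi-\chi_k)/\cos^2\psi\le h(\chi_k)$. By (11),
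$$\phi_kh(\chi_k)\le1+2\pi\kappa(\nu_k+\nu_{k-1}).$$

For $k\ge1$ we also have $\operatorname{tr}B_k\ge\max\{q_k,\mu\}$, because $u_{k-1}^TB_ku_{k-1}\ge\mu$. It follows that $L\le\kappa\nu_k\operatorname{tr}B_k$. Thus (8) yields
$$\operatorname{tr}B_{k+1}\le\big(1+8\kappa(\nu_k+\nu_{k-1})\big)\operatorname{tr}B_k,\qquad k\ge1.$$

By (9), $\operatorname{tr}B_1\le C_1$. Therefore $q_k\le\operatorname{tr}B_k\le C_1e^{16\kappa S_k}$ for all $k\ge0$, and so $\nu_k\ge(L/C_1)e^{-16\kappa S_k}$. Consequently
$$e^{16\kappa S_{k+1}}-e^{16\kappa S_k}\ge16\kappa\nu_ke^{16\kappa S_k}\ge16\kappa L/C_1.$$
Summing gives (10). □

**Theorem 3.1.** *If $\mu>0$ and $\phi_k\le\phi^*$ for all $k$, then $\liminf\|g_k\|=0$.*

**Proof.** By (10), $\sum\nu_k=\infty$. Apply Lemma 3.1. □

For $\theta=0$ we have $\phi^*=1$, so DFP is included. This remains true without strong convexity, but a different proof is needed because $\psi_k$ may approach $\pi/2$.

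**Theorem 3.2.** *Let $\mu\ge0$ and $d_k=-g_k$. Then $\liminf\|g_k\|=0$ for every choice of $\phi_k\in[0,1]$.*

**Proof.** Suppose not. By Lemma 3.1, $\varepsilon\le\|g_k\|\le G$ for some positive constants, $\sum t_k<\infty$, and $\sum1/q_k<\infty$. Put $b_k=\|B_k\|^{1/2}$ and $\|v\|_B=(v^TBv)^{1/2}$. We show that $b_k$ is bounded, which contradicts $q_k\to\infty$.

If $y_k=0$, then $b_{k+1}=b_k$. Otherwise let $P=I-p_ky_k^T/(y_k^Tp_k)$. Comparison with the DFP update gives
$$B_{k+1}\preceq P^TB_kP+y_ky_k^T/(y_k^Tp_k).$$
By (4), for every $v$,
$$\|v\|_{B_{k+1}}\le\|Pv\|_{B_k}+\sqrt L\|v\|,\qquad \|Pv\|_{B_k}\le\Big(b_k+\frac{Lt_k\sqrt{q_k}}{\|y_k\|}\Big)\|v\|. \tag{12}$$

Now $Pu_{k+1}=P(u_{k+1}-u_k)$ and $\|u_{k+1}-u_k\|\le2\|y_k\|/\varepsilon$. Hence
$$\sqrt{q_{k+1}}\le\frac2\varepsilon\big(b_k\|y_k\|+Lt_k\sqrt{q_k}\big)+\sqrt L.$$
Since $t_k\sqrt{q_k}\le2G/\sqrt{q_k}\to0$ and $q_{k+1}\to\infty$, for all large $k$ with $y_k\neq0$ we obtain
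$$\sqrt L\le\sqrt{q_{k+1}}\le\frac4\varepsilon b_k\|y_k\|\le\frac{4L}\varepsilon b_kt_k.$$

Use these inequalities to bound $1/\|y_k\|$ and $\sqrt L$ in (12). The result is
$$b_{k+1}\le b_k\Big(1+\frac{8LG}{\varepsilon\sqrt{q_kq_{k+1}}}+\frac{4L}{\varepsilon}t_k\Big).$$
The last two terms are summable, so $b_k$ is bounded. □

**Remark 3.1.** If $\mu>0$, $f\in C^2$ and $\sup\phi_k<1$, then $\liminf\|g_k\|=0$ for every $\theta<\pi/2$. Indeed, a failing run has a limit $\bar x$. The update (6) is invariant under linear changes of variables, so we may analyze it in coordinates where $\nabla^2f(\bar x)=I$. There $\psi_k\to0$, and (9) gives $q_k=O(k)$, contrary to Lemma 3.1. Thus a failing example with fixed $\phi<1$ and $\mu>0$ cannot be $C^2$. Remark 5.1 shows how the threshold affects smooth functions.

## 4. Convergence rate

In this section $\mu>0$ and $f^*=\min f$. We use the standard inequalities
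$$2\mu(f-f^*)\le\|g\|^2\le2L(f-f^*).$$

### 4.1. Linear convergence rate

The next proof combines (9) with the counting argument of [2] and the block argument of [4].

**Theorem 4.1.** *If $\sup\phi_k<\cos^2\psi$, then $x_k$ converges R-linearly to the minimizer, for every $M$ and every $\theta<\pi/2$.*

**Proof.** Below, $C$ and $c$ denote positive constants independent of $k$ and $N\ge1$. Summing (9) gives $\sum_{k<N}q_k\le CN$ and $\operatorname{tr}B_N\le CN$.

Comparison with the BFGS update gives $\det B_{k+1}\ge(\mu/q_k)\det B_k$. Since $\det B_N\le(CN)^n$, it follows that $\sum_{k<N}\log(1/q_k)\le CN$. As $|\log q|\le\log(1/q)+2q$, we get
$$\sum_{k<N}|\log q_k|\le CN.$$

Divide the indices into consecutive blocks of length $M+1$. There is a constant $\bar q$ such that, for every $l$, at least half of the first $l$ blocks satisfy $1/\bar q\le q_k\le\bar q$ throughout. For $k$ in such a block, (7) gives
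$$f_{k+1}\le R_k-c\|g_k\|^2,\qquad \|g_{k+1}\|\le(1+2L\bar q)\|g_k\|.$$
The second inequality implies $f_{k+1}-f^*\le C\|g_k\|^2$. Together they give
$$f_{k+1}-f^*\le\frac{C}{C+c}(R_k-f^*).$$

Hence $R_k-f^*$ contracts by a fixed factor across each such block, and it never increases. The conclusion follows from strong convexity. □

### 4.2. Polynomial convergence rate

**Theorem 4.2.** *Suppose that the search is monotone ($M=0$) and $\phi_k\le\phi^*$ for all $k$. Then*
$$f_k-f^*\le\Big(1+\frac{16\kappa Lk}{C_1}\Big)^{-a}(f_0-f^*),\qquad a=\frac{\sigma'\min\{\delta,\beta\}\cos^2\theta}{8\kappa^2}.$$

**Proof.** By (7), $f_{k+1}-f^*\le(1-16\kappa a\nu_k)(f_k-f^*)$. Hence $f_k-f^*\le e^{-16\kappa aS_k}(f_0-f^*)$, and (10) applies. □

## 5. Counterexamples

Let $\mu>0$, $\phi_k\equiv\phi$ and $n=2$. The examples extend to $n>2$ by adding $\frac\mu2\|x'\|^2$ in the other variables and starting at $x'=0$.

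The directions will alternate between two fixed vectors. Along the resulting path, a strongly convex function will have the same gradients as an *indefinite* quadratic.

Fix $\vartheta\in(0,\psi/2]$, put $\lambda=\sqrt{\mu L}$, and let
$$u_k=\begin{pmatrix}\cos\vartheta\\(-1)^k\sin\vartheta\end{pmatrix},\qquad Q=\lambda\operatorname{diag}\Big(\frac{\cos(\psi-\vartheta)}{\cos\vartheta},\ -\frac{\sin(\psi-\vartheta)}{\sin\vartheta}\Big).$$
Direct calculation gives
$$\|Qu_k\|=\lambda,\qquad u_k^TQu_k=c:=\lambda\cos\psi,\qquad u_{k+1}^TQu_k=c\rho,\qquad \rho:=\frac{\cos(\psi-2\vartheta)}{\cos\psi}>1. \tag{13}$$

We use the extension theorem of Wells [15]; see [1] for arbitrary sets. The use of such interpolation results to construct worst cases is familiar from [14]. The theorem states the following. Let $E\subset R^n$, $H:E\to R$ and $G:E\to R^n$ satisfy, for all $x,x'\in E$,
$$H(x')\le H(x)+\tfrac12(G(x)+G(x'))^T(x'-x)+\frac K4\|x'-x\|^2-\frac1{4K}\|G(x')-G(x)\|^2. \tag{14}$$
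Then $H$ extends to a function on $R^n$ whose gradient is $K$-Lipschitz and equals $G$ on $E$.

**Lemma 5.1.** *Let $x_{k+1}=x_k+t_ku_k$ with $t_k>0$, and let $v\in R^2$. There is $f\in\mathcal F(\mu,L)$ with $\nabla f(x_k)=v+Qx_k$ for all $k$.*

**Proof.** Put $K=(L-\mu)/2$ and $N=Q-\frac{L+\mu}2I$. By (13) and $(L+\mu)c=2\mu L$, we have $\|Nu_k\|=K$. Also $\mu\le c\le Q_{11}\le\lambda\le L$, so $\|Ne_1\|\le K$.

For a unit vector $e$, the quantity $\|Ne\|^2$ is an affine function of $\sin^2\angle(e,e_1)$. Hence $\|Ne\|\le K$ whenever $\angle(e,e_1)\le\vartheta$. Every chord $x_j-x_i$ with $j>i$ lies in this cone.

On $E=\{x_k\}$ take $H(x)=v^Tx+\frac12x^TNx$ and $G(x)=v+Nx$. For these data (14) reduces to $\|N(x'-x)\|\le K\|x'-x\|$, which holds. Extend $H$, and set $f=H+\frac{L+\mu}4\|\cdot\|^2$. Both $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex, so $f\in\mathcal F(\mu,L)$. □

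Along such a path $y_k=t_kQu_k$. The matrices (6) therefore do not depend on the $t_k$ and can be computed in advance.

**Lemma 5.2.** *Let $B_0=bI$. Then $q_0=b$, $q_1\ge b\sin^22\vartheta$, and*
$$q_{k+1}-c=\rho^2(q_k-c)\,\frac{c+\phi(q_k-c)}{q_k},\qquad k\ge1. \tag{15}$$

**Proof.** The bound on $q_1$ follows from $B_1\succeq b(I-u_0u_0^T)$. For $k\ge1$, the secant equation and $u_{k+1}=u_{k-1}$ give $B_ku_{k+1}=Qu_{k+1}$. Hence
$$u_{k+1}^TB_ku_{k+1}=c,\qquad w_k^Tu_{k+1}=\frac{c\rho}{\sqrt{q_k}},\qquad \hat w_k^Tu_{k+1}=\frac{\rho(c-q_k)}{\sqrt{q_k}}.$$
By (6),
$$q_{k+1}=c-\frac{c^2\rho^2}{q_k}+\frac{\phi\rho^2(q_k-c)^2}{q_k}+c\rho^2,$$
which is (15). □

**Theorem 5.1.** *Let $\phi^*<\phi\le1$. For every choice of the line search parameters there are $f\in\mathcal F(\mu,L)$, $x_0$, $B_0=bI$ and directions satisfying (1) for which every first trial step is accepted and $x_k$ converges to a nonstationary point.*

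**Proof.** Since $\phi^*<1$, we have $\theta>0$. By (3) we can choose $\vartheta<\min\{\theta,\psi/2\}$ such that $\Gamma:=\phi\rho^2>1$. For large $b$, (15) gives
$$q_k-c\ge\Gamma^{k-1}(b\sin^22\vartheta-c),\qquad k\ge1.$$
Thus $\sum1/q_k\to0$ as $b\to\infty$.

Starting from $x_0=0$, define
$$g_k=-e_1+Qx_k,\qquad t_k=-\delta g_k^Tu_k/q_k,\qquad x_{k+1}=x_k+t_ku_k.$$
Then $\|g_{k+1}-g_k\|\le2\lambda\|g_k\|/q_k$, so
$$\|g_k+e_1\|\le\prod_j(1+2\lambda/q_j)-1.$$
For large $b$ it follows that, for all $k$,
$$\|g_k\|>\tfrac34,\qquad \angle(u_k,-g_k)<\theta,\qquad q_k>\delta L. \tag{16}$$

In particular $t_k>0$, and Lemma 5.1 supplies $f$. By Lemma 2.1 the sequence is a run of Algorithm (A$_\phi$) on $f$ with no backtracking. Since $\sum t_k<\infty$, it converges, and the gradient at its limit is nonzero. □

Dividing $f$ and $B_0$ by $b$ changes neither the iterates nor $\kappa$. So the failure also occurs with $B_0=I$, at the same condition number.

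**Corollary 5.1.** *Let $n\ge2$ and $\phi_k\equiv\phi\in[0,1]$. Every infinite run of Algorithm (A$_\phi$) on every $f\in\mathcal F(\mu,L)$ satisfies $\liminf\|g_k\|=0$ if and only if*

(i) *$\phi\le\phi^*$, in the case $\mu>0$;*

(ii) *$\phi=0$ or $\theta=0$, in the case $\mu=0$.*

**Proof.** Part (i) is Theorems 3.1 and 5.1. Sufficiency in (ii) is Corollary 3.1 and Theorem 3.2. If $\phi>0$ and $\theta>0$, then $\phi^*<\phi$ for large $\kappa$. Theorem 5.1 then gives a counterexample in some class $\mathcal F(\mu',L)\subset\mathcal F(0,L)$. □

**Remark 5.1.** Mollifying the function of Theorem 5.1 preserves $\mathcal F(\mu,L)$ and changes the gradient uniformly little. With the same directions, any finite part of the run depends continuously on the gradient, and the inequalities (16) are strict. Hence, for every $N$, there is a $C^\infty$ member of the class and a run with the same $B_0$ such that $\|g_k\|\ge\frac12\|g_0\|$ for all $k\le N$.

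Together with Theorem 4.2, this shows that for the monotone search $\phi^*$ is also the exact boundary for the existence of an iteration bound uniform over the $C^\infty$ members of $\mathcal F(\mu,L)$.

Finally we consider the threshold itself.

**Theorem 5.2.** *Let $2\theta>\psi$ and $\phi=\phi^*=\cos^2\psi$. For every choice of the line search parameters there is a run on some $f\in\mathcal F(\mu,L)$ such that $\|g_k\|\ge c'k^{-a'}$ for all $k\ge1$, with constants $c',a'>0$.*

**Proof.** Take $\vartheta=\psi/2$ and $B_0=bI$. Then $Qu_k=\lambda u_{k+1}$ and $\phi\rho^2=1$. For large $b$, (15) gives
$$q_{k+1}-q_k=(\rho^2-1)c\,\frac{q_k-c}{q_k}\ge\tfrac12(\rho^2-1)c,\qquad k\ge1.$$
Put $\varepsilon_k=\delta c/q_k$. This sequence decreases for $k\ge1$ and is $O(1/k)$. Moreover $\sup_k\varepsilon_k\to0$ as $b\to\infty$.

Define
$$T_k(r)=\frac{1/r+\varepsilon_k\rho}{1-\varepsilon_k},\qquad J_k=[1,T_k(1)].$$
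For $k\ge1$ we have $J_{k+1}\subset J_k$. The map $T_k$ is decreasing, and
$$T_k(T_k(1))=\frac1{1+\varepsilon_k\rho}+\frac{\varepsilon_k\rho}{1-\varepsilon_k}\ge1.$$
Thus $T_k(J_{k+1})\subset J_k$. By compactness there are $r_k\in J_k$ with $r_k=T_k(r_{k+1})$ for all $k\ge1$. Put $r_0=T_0(r_1)$. Then $r_k\to1$ uniformly in $k$ as $b\to\infty$.

Now set $\xi_0=1$, $\xi_{k+1}=\xi_k/r_{k+1}$ and
$$x_k=-\xi_k(r_ku_k+u_{k+1}),\qquad g_k=Qx_k=-\lambda\xi_k(r_ku_{k+1}+u_k).$$
By (13), the trial step is $t_k=\delta\gamma_k/q_k=\varepsilon_k\xi_k(r_k+\rho)>0$. The relation $r_k=T_k(r_{k+1})$ gives $x_k+t_ku_k=x_{k+1}$.

For large $b$, the angle $\angle(u_k,-g_k)$ is uniformly close to $\psi/2<\theta$, and $q_k\ge\delta L$. Lemmas 5.1 and 2.1 therefore show that this is a run of the algorithm. Finally,
$$\|g_k\|\ge\lambda\xi_k\ge\lambda\prod_{j=1}^kT_j(1)^{-1},$$
and $\log T_j(1)=O(1/j)$. This gives the stated bound. □

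## 6. Conclusions and future research

When a quasi-Newton matrix supplies only the trial step, the members of the restricted Broyden class are not interchangeable. On $\mathcal F(\mu,L)$ with $\mu>0$ and $n\ge2$, the fixed parameters that guarantee $\liminf\|g_k\|=0$ are exactly $0\le\phi\le\phi^*$. For $2\theta>\psi$ and a monotone search, the worst-case behavior is linear convergence below $4\kappa/(\kappa+1)^2$, polynomial convergence at this value, and failure above it. If the condition number is unknown, the rule $\phi_k\le\cos^2\angle(p_k,y_k)$ is safe on all of $\mathcal F(0,L)$.

Two questions remain. For $2\theta\le\psi$ we have not determined the exact rate in the range $\cos^2\psi\le\phi\le\phi^*$. For $M\ge1$ and $\cos^2\psi\le\phi\le\phi^*$ we have proved only $\liminf\|g_k\|=0$, and we do not know whether the whole sequence of gradients tends to zero.
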